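# Particle Filtering with Unsolved Templates: Matching the Best Guide at Optimal Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many particles are needed for inference on a probabilistic program when a good importance function, or *guide*, is only known to exist inside a *template*, such as the nonnegative polynomials of a given degree. We attach a combinatorial dimension $d$ to every template and introduce TPF, a particle filter that resamples for all instances of the template at once. Suppose that some sequence of positive guides from the template gives a multinomial filter with $n>t$ particles relative variance $v$ after $t$ steps. Then TPF with $M\ge 4dn$ particles has relative variance at most $4d(3nv+2t)/M$, with no mixing assumption. For every template, an overhead of order $d$ is unavoidable when the final score is a black box. We also show that an inductive proof helps sampling merely by existing. If the template contains a proof that bounds the evidence within a factor $C$, and every outcome of a transition has probability at least $1/b$, then $O(bCdt/\varepsilon^2)$ particles give relative error $\varepsilon$. Polynomial-time approximation schemes follow for several classes of programs with linear updates and data-independent control.

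## 1 Introduction

Boreale and Collodi [3] describe universal probabilistic programs by Probabilistic Program Graphs (PPGs) and relate their semantics to Feynman-Kac models. They obtain a vectorized particle filter, VPF, that is consistent as the number of particles grows. Consistency leaves open how large that number must be. If the only observation comes at the last step and holds with probability $Z$, then VPF needs about $1/Z$ particles, and $Z$ may be exponentially small.

The usual remedy is to resample with a guide that predicts the future weight of a state. Finding a guide is hard, since the ideal one solves the inference problem. Symbolic analysis faces a similar task: it fixes a template and solves constraints for an instance that bounds the future weight inductively. The conclusion of [3] names the combination of sampling with symbolic reasoning as a theoretical challenge.

We show that, for sampling, *the template need not be solved*. Our filter changes only the resampling probabilities of VPF and the corresponding weights. It gives each particle at least a fixed fraction of the probability that any instance of the template would give it. The best possible fraction is of order $1/d$, where $d$ is the size of the largest diagonally dominant matrix that the template can produce (Section 3).

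The filter then competes with every sequence of guides from the template, even one chosen with full knowledge of the program, the data and the query (Section 4). The factor $d$ is paid once and does not compound over the steps. The filter also benefits from every inductive proof in the template (Section 5). Lower bounds show that $d$ is the right quantity for each individual template (Section 6), and Section 7 gives applications. All proofs are in Appendix A.

**Main contributions.**

1. A finite-sample oracle inequality against all positive guide sequences from a template, for multinomial filters with more particles than steps (Theorem 2).
2. A variance bound in terms of any inductive bound available in the template, under a one-step moment condition (Theorem 3). It covers unbounded loops that terminate with high posterior probability (Corollary 1).
3. A characterization, for every template, of the optimal black-box overhead as $\Theta(d)$ (Theorems 1, 2 and 4).

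Cost is counted in simulated transitions, except in Theorem 5, which bounds total running time. Computing the resampling probabilities may be hard for an arbitrary template. We give polynomial-time rules for all templates used in the applications.

**Related work.** Consistency of particle filtering for universal languages is studied in [3, 19]. Guided resampling goes back to the auxiliary particle filter [22]. Guides have been learned by iterated fitting [13, 14] and derived from the structure of a model [5]. Golowich et al. [12] prove polynomial particle bounds when an approximate value function is supplied. Dean and Dupuis [10] design splitting schemes from a given subsolution, and Blanchet and Glynn [2] analyse importance samplers through Lyapunov inequalities. In these guarantees the sampler is built from a known guide, whereas ours needs only its existence. Our second-moment recursion follows Cérou, Del Moral and Guyader [6].

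Template-based synthesis of inductive bounds is developed in, among others, [7, 23]; see [16] for the underlying induction rule. It requires a symbolic description of the transitions, and the bound it returns retains the slack of the template. In Theorem 3 the slack affects only the number of particles.

The resampling probabilities we use are the *sensitivities* of Langberg and Schulman [18], and their bounds for linear spaces are well known [9, 18]. For finitely many guides, the idea reduces to mixture sampling [21]. For piecewise constant guides, it reduces to stratification, as in the weighted ensemble method [15]. Our dimension is a real-valued relative of the chain length that Brakensiek and Guruswami [4] use for sparsifying weighted set systems. The proof of Theorem 1 is a sampling argument in the style of Clarkson and Shor [8]. To our knowledge, Theorems 2–4 are new.

## 2 Preliminaries on probabilistic programs

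A PPG consists of finitely many checkpoints, joined by guarded sampling transitions and decorated with score functions. We use only the objects that it induces [3]:

- a measurable space $\Omega$ of states, each consisting of a checkpoint and a store;
- an initial state $\omega_0$ and a Markov kernel $\kappa$;
- a score $\mathrm{sc}:\Omega\to[0,1]$;
- a set $\mathsf T$ of terminated states, which are absorbing and have score 1.

Let $X_0=\omega_0,X_1,\dots$ be the resulting Markov chain, and put $w_t=\prod_{s=1}^t\mathrm{sc}(X_s)$. The score of the initial state is a constant and is omitted. All functions are measurable, and $0\cdot\infty=0$. For $f\ge0$, define

$$
Qf(\omega)=\int\kappa(\omega)(d\omega')\,\mathrm{sc}(\omega')f(\omega'),\qquad
Q_2f(\omega)=\int\kappa(\omega)(d\omega')\,\mathrm{sc}(\omega')^2f(\omega').
$$

Our target is

$$
Z_t(f)=\mathrm E[w_tf(X_t)]=Q^tf(\omega_0).
$$

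The *relative variance* of an unbiased estimator of $Z_t(f)$ is its variance divided by $Z_t(f)^2$.

Let $w=\lim_t w_t$, and call $W=\mathrm E[w]$ the *evidence*. If $W>0$, the *posterior* $\pi$ on infinite traces has density $w/W$. Consider a query $q:\Omega\to[0,1]$ that vanishes outside $\mathsf T$. The trace semantics of [3] assigns it the value $[\![S]\!]q=\lim_t Z_t(q)/W$.

A program is *$b$-branching* if each $\kappa(\omega)$ is concentrated on states of probability at least $1/b$. For instance, a program that flips one fair coin per step is 2-branching.

A *cloud* is a finite list of particles $\omega_i$ with weights $a_i\ge0$. We denote it by $\gamma$ and write $\gamma(f)=\sum_i a_if(\omega_i)$.

**Example 1.** Start with $x=1$ and run

```
while (x < 2^l) {
    x := 2x with probability 1/3, otherwise x := x/2;
    observe(x >= 1)
}
```

The variable $x$ is a martingale. Stopping it at $2^l$ or $1/2$ gives $W=1/(2^{l+1}-1)$. Rejection sampling therefore needs exponentially many runs.

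## 3 Templates and their dimension

**Definition 1 (template).** A *template* $\mathcal H$ is a set of functions $\Omega\to[0,\infty)$ that contains the constant 1 and is closed under nonnegative linear combinations. Its elements are its *instances*.

Every family of nonnegative functions generates a template. We do not require closure under $Q$.

A guide $g$ would select particle $i$ with probability $a_ig(\omega_i)/\gamma(g)$. We want a single selection rule that is never much less generous than any guide.

**Definition 2 (cover).** A *$D$-cover* of a cloud $\gamma$ is a vector $p\ge0$ with $\sum_i p_i\le1$ such that

$$
a_i\,g(\omega_i)\le D\,p_i\,\gamma(g)\qquad\text{for all } i \text{ and all } g\in\mathcal H. \tag{1}
$$

Condition (1) is linear in $g$, so it suffices to check it on generators. Taking $g=1$ shows that $p_i>0$ whenever $a_i>0$. The *sensitivity* of particle $i$ is

$$
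s_i=\sup_{g\in\mathcal H}\frac{a_i\,g(\omega_i)}{\gamma(g)},\qquad\text{with } 0/0=0.
$$

Any upper bounds on the sensitivities with sum at most $D$ give a $D$-cover after normalization.

**Definition 3 (dimension).** A *dominant system* of size $k$ consists of states $\omega_i$, weights $a_i>0$ and instances $g_i\in\mathcal H$, for $1\le i\le k$, such that

$$
a_i\,g_i(\omega_i)>\sum_{j\ne i}a_j\,g_i(\omega_j)\qquad\text{for every } i.
$$

The *dimension* $d(\mathcal H)$ is the supremum of the sizes of dominant systems.

In a dominant system, $k$ guides each spend most of their probability on a different particle. Up to a constant, this is the only obstacle to a good cover.

**Theorem 1 (covers).** *Let $d=d(\mathcal H)$ be finite. Every cloud satisfies $\sum_i s_i\le4d$ and hence has a $4d$-cover. Some cloud has no $(d/2)$-cover.*

The next statement treats templates common in program analysis.

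**Proposition 1.** *Let $V$ be an $r$-dimensional vector space of real functions that contains 1.*

*(a) The template generated by $\{|P|:P\in V\}$ has dimension at most $r$. Given the values of a basis of $V$ at the particles, a $4r$-cover can be computed by linear programming.*

*(b) Consider the sums of squares of members of $V$. Let $\phi_i\in\mathbb R^r$ list the values of a basis at $\omega_i$, and put $\Sigma=\sum_i a_i\phi_i\phi_i^\top$. Then $p_i=a_i\phi_i^\top\Sigma^{+}\phi_i/r$ is an $r$-cover, where $\Sigma^+$ is the pseudoinverse.*

*(c) The template generated by the functions $e^{\lambda\cdot x}$ on $\{0,1\}^m$, $\lambda\in\mathbb R^m$, has dimension $2^m$.*

Part (a) covers all nonnegative polynomials of a given degree, without any test of nonnegativity. Part (b) uses the classical leverage scores. Part (c) shows that a family with few parameters can have a large dimension.

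## 4 The template particle filter

Algorithm 1 is parametrized by a rule that assigns resampling probabilities to each cloud. We assume throughout that this rule is measurable.

> **Algorithm 1**
>
> **Input:** a PPG, a horizon $t$, a number $M$ of particles, and a resampling rule.
>
> 1. Set $\omega_i:=\omega_0$ and $a_i:=1/M$ for $i=1,\dots,M$. Call this cloud $\gamma_0$.
> 2. For $s=0,\dots,t-1$, compute $p$ from $\gamma_s$. Then form $\gamma_{s+1}$ by doing the following independently for $j=1,\dots,M$:
>    - draw an index $I$ with $\Pr(I=i)=p_i$;
>    - draw the new state $\omega'_j\sim\kappa(\omega_I)$;
>    - set the new weight $a'_j:=a_I\,\mathrm{sc}(\omega'_j)/(Mp_I)$.
> 3. Return $\gamma_t$.

If $\sum_ip_i<1$, the remaining probability produces a particle of weight zero. A cloud whose weights all vanish stays zero.

Two rules concern us.

- The *guided filter* with strictly positive guides $g_0,\dots,g_{t-1}$ takes $p_i=a_ig_s(\omega_i)/\gamma_s(g_s)$ at step $s$. With all guides equal to 1, this is VPF with multinomial resampling and unnormalized weights.
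- The *template particle filter*, TPF, takes $p$ to be a $D$-cover.

TPF keeps the lock-step execution and the fixed array width of VPF. For sums of squares, its additional work per step consists of matrix products and one $r\times r$ pseudoinverse.

**Lemma 1 (one step).** *Suppose that one iteration turns $\gamma$ into $\gamma'$, and that $p_i>0$ whenever $a_i>0$. Conditionally on $\gamma$, for all $\varphi,\chi\ge0$ we have $\mathrm E[\gamma'(\varphi)]=\gamma(Q\varphi)$ and*

$$
\mathrm E[\gamma'(\varphi)\gamma'(\chi)]=\Big(1-\frac1M\Big)\gamma(Q\varphi)\gamma(Q\chi)+\frac1M\sum_{i:\,a_i>0}\frac{a_i^2}{p_i}\,Q_2(\varphi\chi)(\omega_i). \tag{2}
$$

*Suppose further that $p$ is a $D$-cover, that $g\in\mathcal H$ and $k\ge0$, and that $Q_2(\varphi\chi)\le g\,k$ at the particles of positive weight. Then*

$$
\mathrm E[\gamma'(\varphi)\gamma'(\chi)]\le\gamma(Q\varphi)\gamma(Q\chi)+\frac DM\,\gamma(g)\gamma(k). \tag{3}
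$$

In particular, both filters estimate $Z_t(f)$ without bias.

The function $g$ in (3) occurs only in the analysis, so we may choose it afterwards and differently at each step. All terms in (3) are nonnegative. The comparison with a guided filter can therefore be iterated, although the two filters hold very different clouds.

**Theorem 2 (oracle inequality).** *Let $f\ge0$ with $0<Z_t(f)<\infty$. Suppose that a guided filter with $n>t$ particles and strictly positive guides from $\mathcal H$ estimates $Z_t(f)$ with relative variance $v$. Then TPF with $D$-covers and $M\ge Dn$ particles satisfies*

$$
\operatorname{Var}\gamma_t(f')\le\frac{D\,(3nv+2t)}{M}\,Z_t(f)^2\qquad\text{for every } 0\le f'\le f .
$$

*One may take $D=4\,d(\mathcal H)$ whenever the dimension is finite.*

The kernel is arbitrary here, and may mix continuous and discrete distributions. The clause about $f'$ controls the numerator and the denominator of a posterior expectation in the same run. If $v\le1$, then $320\,dn$ particles give relative variance at most $1/16$.

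## 5 Sampling from the existence of a proof

We now replace the hypothesis about another filter by a hypothesis about the program. Below, a condition at step $s$ is only required to hold almost surely at $X_s$.

**Definition 4 (certificate).** A *certificate* in $\mathcal H$ for $f\ge0$ at horizon $t$ is a sequence $g_0,\dots,g_{t-1}\in\mathcal H$ such that, with $g_t:=f$,

$$
Qg_{s+1}\le g_s\qquad\text{at each step } s<t.
$$

Its *bound* is $U=g_0(\omega_0)$.

A certificate proves $Z_t(f)\le U$ by induction. It also makes $\gamma_s(g_s)$ a supermartingale with initial value $U$. By (1), each particle carries at most a fraction $D/M$ of this supermartingale just after resampling. Its fluctuations are thus small, although the filter never evaluates it.

**Theorem 3 (certificates).** *Suppose that $f$ has a certificate in $\mathcal H$ with bound $U$. Run TPF with $D$-covers and $M$ particles, and let $0\le f'\le f$.*

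*(a) If the program is $b$-branching, then*

$$
\operatorname{Var}\gamma_t(f')\le U\,Z_t(f')\,\big((1+bD/M)^t-1\big).
$$

*(b) For an arbitrary kernel, if $Q_2(g_{s+1}^2)\le b\,g_s^2$ at each step, then*

$$
\operatorname{Var}\gamma_t(f')\le U^2\,\big((1+bD/M)^t-1\big).
$$

Suppose that $U\le CZ_t(f)$ in case (a). Chebyshev's inequality shows that $8bCDt/\varepsilon^2$ particles give relative error $\varepsilon\le1$ with probability at least $3/4$.

For an unbounded loop, the standard proof rule uses one function at all steps. Such a function is a certificate at every horizon.

**Corollary 1 (unbounded loops).** *Consider a $b$-branching program with $W>0$. Suppose that some $g\in\mathcal H$ satisfies $g\ge1_{\mathsf T}$ and $Qg\le g$ at every step, and that $g(\omega_0)\le CW$ with $C\ge1$. Let $0<\varepsilon\le1/2$, and choose $t$ so that the program terminates within $t$ steps with posterior probability at least $1-\varepsilon$. If $M\ge512\,bCDt/\varepsilon^2$, then for each query $q$, with probability at least $3/4$,*

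$$
\left|\frac{\gamma_t(q)}{\gamma_t(1_{\mathsf T})}-[\![S]\!]q\right|\le2\varepsilon .
$$

**Example 2.** In Example 1, use Proposition 1(a) with $V$ spanned by $1$ and $x$. The instance $g=|x|/2^l$ satisfies the hypotheses, with $b=3$, $C=2$ and $D=8$.

Under the posterior, $x=2^j$ doubles with probability $\frac13\cdot\frac{2^{j+2}-1}{2^{j+1}-1}\ge\frac23$. The expected number of iterations is therefore at most $3l$. For fixed $\varepsilon$, it follows that $O(l)$ particles and $O(l)$ steps suffice, although the evidence is about $2^{-l}$.

## 6 Lower bounds

Let $\mathcal H$ be any template of functions of some designated program variables. Programs may also have auxiliary variables.

An algorithm is *black-box* if it accesses the score of the last step only by evaluating it at states of its choice. It may know everything else, and it need not be a particle method. It *succeeds* on a family of programs if, for each member, it returns $Z_t(1)$ within relative error $1/2$ with probability at least $3/4$.

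The idea is that a dominant system provides $d$ places to hide the evidence. A suitable guide points to the right one, while an algorithm that knows only the template must try a constant fraction of them.

**Theorem 4 (optimality).** *Suppose that $\mathcal H$ has a dominant system of size $d$.*

*(a) For every $n>4d$ there is a family of programs with $t=2$ such that:*

- *each member has a guided filter with $n$ particles, strictly positive guides from $\mathcal H$, and relative variance at most 1 for $Z_t(1)$;*
- *every successful black-box algorithm makes at least $dn/16$ evaluations in the worst case.*

*(b) For all integers $k,c\ge1$ with $4k2^k\le d$ there is a family of 2-branching programs with $t=k+c$ such that:*

- *each member has a certificate in $\mathcal H$ for $f=1$ with $U\le3\cdot2^cZ_t(1)$;*
- *every successful black-box algorithm makes at least $2^{k+c-1}$ evaluations in the worst case.*

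Theorems 2 and 4(a) show that the optimal overhead over the best guided filter is $\Theta(d(\mathcal H))$, with absolute constants. If the dimension is infinite, no finite overhead is possible.

With $k$ maximal and $C=3\cdot2^c$, part (b) gives a lower bound of $\Omega(Cd/\log d)$. When $d=d(\mathcal H)$, TPF uses $O(Cd\log^2(Cd))$ transitions on the same programs. In view of Proposition 1, polynomial certificates of fixed degree can be exploited at polynomial overhead without being found. For exponential certificates in many variables, no black-box algorithm can do this.

## 7 Programs with linear updates

For some classes of programs, a small template always contains an almost exact certificate.

**Definition 5 (linear PPG).** A PPG is *linear* over a semiring if its store is a vector $x$ of $m$ semiring elements and its steps have the following form. A letter is drawn uniformly from an alphabet of size $b$. The current checkpoint and the letter determine the next checkpoint and a matrix $A$, and the store becomes $Ax$. Each checkpoint has a constant rational score.

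We consider functions $f(c,x)=F(u_c\cdot x)$, where the vector $u_c$ depends on the checkpoint $c$. When $F$ is a predicate, $f$ can be read as a final observation or as a rare event. We treat four cases.

| Semiring | $F(z)$ | $D_0$ |
|---|---|---|
| Boolean | $z$ | $m+1$ |
| max-plus over $\mathbb Q\cup\{-\infty\}$ | $[z\ge0]$ | $m(L+1)+1$ |
| $\mathbb Q$ or a finite field | $[z\ne0]$ | $m(1+\ln M)+1$ |
| $\mathbb Q$ | $\lvert z\rvert$ | $4(m+1)$ |

Here $L=\lceil t\log_2(b/\sigma)\rceil$, where $\sigma$ is the least nonzero score.

**Theorem 5 (linear programs).** *Consider one of the four cases, and suppose that at most $K$ checkpoints can be occupied at any given step. Let $0<\varepsilon\le1$. For a suitable template, TPF with $M\ge16\,bKD_0t/\varepsilon^2$ particles estimates $Z_t(f)$ within relative error $\varepsilon$ with probability at least $3/4$. The same guarantee can be achieved in time polynomial in the size of the input, $t$ and $1/\varepsilon$.*

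**Example 3 (automata).** In the Boolean case, let $x$ be the set of states that a nondeterministic automaton reaches on a random binary word. TPF selects particle $i$ with probability proportional to

$$
\frac{a_i}{\gamma(1)}+\sum_{e\in x_i}\frac{a_i}{\gamma([e\in x])}.
$$

This recovers the theorem of Arenas, Croquevielle, Jayaram and Riveros [1] that the number of accepted words of length $t$ can be approximated in randomized polynomial time.

Here $M=O(mt/\varepsilon^2)$. Computing the cover and resampling take $O(Mm)$ operations per step. The vectorized update multiplies an $M\times m$ matrix by two $m\times m$ matrices. If square matrices can be multiplied in $O(m^\alpha)$ operations, the total is $O(t^2m^\alpha/\varepsilon^2)$ unit-cost arithmetic operations and random draws. For comparison, the bound in [20] is $O(t^2m^3\log(tm)/\varepsilon^2)$.

**Example 4 (deadlines).** Consider an acyclic task graph whose edges have independent durations, each uniform on a list of $b$ rationals. Process the edges $(e,e')$ in topological order, with the update $x_{e'}:=\max(x_{e'},x_e+\text{duration})$. The max-plus case approximates, to relative error $\varepsilon$, the probability that the longest path reaches a given deadline. The running time is polynomial however small this probability is. Two-terminal reliability in acyclic graphs [11] is a closely related Boolean problem.

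The third row of the table counts the words of length $t$ to which a weighted automaton assigns a nonzero value. The fourth gives the total variation distance between the length-$t$ output laws of two hidden Markov models. These two cases can also be approached by iterating the sparsifiers of [17] and [9]. We claim no priority for the individual counting problems. They illustrate the reach of Theorem 3.

## 8 Conclusion

**The cost of not knowing the guide (Sections 3, 4 and 6).** The dimension of a template determines, up to constants, the black-box overhead of competing with its best guided filter. A lock-step filter attains this overhead. The comparison is in variance, and concerns filters that use the program's own kernel, resample multinomially at every step, and have more particles than steps.

**Proofs and sampling (Sections 5 and 7).** For programs with bounded branching, a rough inductive bound in a small template implies accurate sampling. The bound never has to be found.

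**Future directions.** We have not evaluated TPF experimentally. It would be useful to extend the comparison to filters that also change the proposal kernel, and to remove the term $2t$ from Theorem 2 by resampling with less noise.

## Appendix A. Proofs

**Proof of Theorem 1.** In a dominant system of size $d$, every sensitivity exceeds $1/2$. Since (1) implies $\sum_is_i\le D$, that cloud has no $(d/2)$-cover.

For the upper bound, fix a cloud and discard its particles of weight zero. For each $i$, choose any $g_i\in\mathcal H$ with $g_i(\omega_i)>0$, and put $r_i=a_ig_i(\omega_i)/\gamma(g_i)\in(0,1]$. Keep each index $i$ independently with probability $r_i/2$, and give it the new weight $a_i'=2a_i/r_i$.

Condition on $i$ being kept. Its own contribution is $a_i'g_i(\omega_i)=2\gamma(g_i)$, whereas

$$
\mathrm E\sum_{j\ne i,\ j\text{ kept}}a_j'\,g_i(\omega_j)\le\gamma(g_i).
$$

By Markov's inequality, the own contribution strictly exceeds this sum with probability at least $1/2$. The kept indices with that property form a dominant system, because deleting other indices preserves it. Their expected number is at least $\sum_ir_i/4$. Hence $\sum_ir_i\le4d$. Take the supremum over each $g_i$. ∎

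**Proof of Proposition 1.** (a) If a nonnegative combination of generators satisfies the $i$-th inequality of Definition 3, then so does one of those generators. We may therefore take $g_i=|P_i|$. The matrix $(a_jP_i(\omega_j))_{i,j}$ is strictly diagonally dominant, hence nonsingular, and its rank is at most $r$. Moreover,

$$
s_i=\max\Big\{a_iP(\omega_i):P\in V,\ \sum_ja_j|P(\omega_j)|\le1\Big\},
$$

which is a linear program. Apply Theorem 1.

(b) If $a_i>0$, then $\phi_i$ lies in the range of $\Sigma$. For every coefficient vector $\lambda$, the Cauchy–Schwarz inequality gives

$$
a_i(\lambda\cdot\phi_i)^2\le(a_i\phi_i^\top\Sigma^+\phi_i)\,(\lambda^\top\Sigma\lambda).
$$

This is (1) for a square. Also, $\sum_ia_i\phi_i^\top\Sigma^+\phi_i=\operatorname{tr}(\Sigma^+\Sigma)\le r$.

(c) For $z\in\{0,1\}^m$, let $g_z(x)=(2m)^{-\|x-z\|_1}$, which is a multiple of a generator. Give all points weight 1. Then $g_z(z)=1$, while the other values sum to $(1+\frac1{2m})^m-1<1$. The states in a dominant system are necessarily distinct, so no larger system exists. ∎

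**Proof of Lemma 1.** The value $\gamma'(\varphi)$ is the average of $M$ independent copies of

$$
Y(\varphi)=a_I\,\mathrm{sc}(\omega')\varphi(\omega')/p_I ,
$$

where $Y(\varphi)=0$ if no index is drawn. We have $\mathrm E[Y(\varphi)]=\gamma(Q\varphi)$, and $\mathrm E[Y(\varphi)Y(\chi)]$ is the sum in (2). Separating equal and distinct copies proves (2). Finally, (1) gives

$$
\sum_{i:\,a_i>0}\frac{a_i^2}{p_i}Q_2(\varphi\chi)(\omega_i)\le\sum_{i:\,a_i>0}\frac{a_ig(\omega_i)}{p_i}\,a_ik(\omega_i)\le D\,\gamma(g)\gamma(k),
$$

which proves (3). ∎

**Proof of Theorem 2.** We may assume $v<\infty$. Let $g_0,\dots,g_{t-1}$ be the guides. For $\theta>0$ and $\varphi,\chi\ge0$, define $B^\theta_0(\varphi,\chi)=\varphi(\omega_0)\chi(\omega_0)$ and

$$
B^\theta_{s+1}(\varphi,\chi)=B^\theta_s(Q\varphi,Q\chi)+\theta\,B^\theta_s\big(g_s,\ Q_2(\varphi\chi)/g_s\big).
$$

By induction, $B_s^\theta(\varphi,\chi)$ is a polynomial in $\theta$ with constant term $Z_s(\varphi)Z_s(\chi)$. Its coefficients lie in $[0,\infty]$ and are nondecreasing in $\varphi$ and $\chi$. Write

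$$
B_t^\theta(f,f)=Z_t(f)^2+\sum_{j=1}^t\theta^jc_j(f).
$$

Apply (3) with $g=g_s$ and $k=Q_2(\varphi\chi)/g_s$. Induction on $s$, simultaneously for all pairs $\varphi,\chi$, shows that TPF satisfies

$$
\mathrm E[\gamma_s(\varphi)\gamma_s(\chi)]\le B_s^{D/M}(\varphi,\chi). \tag{4}
$$

Let $\tilde\gamma_s$ be the clouds of the guided filter. For this filter, the sum in (2) equals $\tilde\gamma_s(g_s)\,\tilde\gamma_s(Q_2(\varphi\chi)/g_s)$. Since $\frac1n=(1-\frac1n)\frac1{n-1}$, the same induction gives the identity

$$
\mathrm E[\tilde\gamma_s(\varphi)\tilde\gamma_s(\chi)]=\Big(1-\frac1n\Big)^sB_s^{1/(n-1)}(\varphi,\chi). \tag{5}
$$

Put $y=t/(n-1)\le1$. By (5) and the inequality $e^y-1\le2y$,

$$
\sum_{j\ge1}\frac{c_j(f)}{(n-1)^j}=\Big[\Big(1+\frac1{n-1}\Big)^t(1+v)-1\Big]Z_t(f)^2\le(3v+2y)\,Z_t(f)^2 .
$$

Now put $\lambda=D(n-1)/M\le1$. Unbiasedness, (4) and the monotonicity of the coefficients yield

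$$
\operatorname{Var}\gamma_t(f')\le\sum_{j\ge1}\frac{\lambda^jc_j(f)}{(n-1)^j}\le\lambda(3v+2y)\,Z_t(f)^2\le\frac{D(3nv+2t)}M\,Z_t(f)^2 .
$$

∎

**Proof of Theorem 3.** Put $h_s=Q^{t-s}f'$ and $\theta=bD/M$. Backward induction gives $h_s\le g_s$ at step $s$. By unbiasedness, a condition that holds almost surely at $X_s$ also holds almost surely at every particle of positive weight in $\gamma_s$.

Set $k_s=h_s$ in case (a), and $k_s=g_s$ in case (b). In both cases $Qk_{s+1}\le k_s$ and

$$
Q_2(h_{s+1}^2)\le Q_2(g_{s+1}k_{s+1})\le b\,g_sk_s. \tag{6}
$$

In case (b), the second inequality is the hypothesis. In case (a), every possible successor $\omega'$ of $\omega$ satisfies

$$
\mathrm{sc}(\omega')g_{s+1}(\omega')\le b\,Qg_{s+1}(\omega)\le b\,g_s(\omega).
$$

Multiplying by $\mathrm{sc}(\omega')h_{s+1}(\omega')$ and integrating gives the second inequality.

Let $y_s=\mathrm E[\gamma_s(g_s)\gamma_s(k_s)]$. Two applications of (3), with (6), give

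$$
y_{s+1}\le(1+\theta)y_s,\qquad
\mathrm E[\gamma_{s+1}(h_{s+1})^2]\le\mathrm E[\gamma_s(h_s)^2]+\theta y_s .
$$

Since $\gamma_0(h_0)=Z_t(f')$, summing over $s$ gives

$$
\operatorname{Var}\gamma_t(f')\le y_0\big((1+\theta)^t-1\big).
$$

Finally, $y_0=UZ_t(f')$ in case (a), and $y_0=U^2$ in case (b). ∎

**Proof of Corollary 1.** Put $Z=Z_t(1_{\mathsf T})$. Then $Z\ge(1-\varepsilon)W\ge W/2$. The constant sequence $g$ is therefore a certificate for $1_{\mathsf T}$ with $U\le2CZ$.

By Theorem 3(a), both $\gamma_t(q)$ and $\gamma_t(1_{\mathsf T})$ have variance at most $4bCDtZ^2/M\le\varepsilon^2Z^2/128$. With probability at least $3/4$, both are within $\varepsilon Z/4$ of their means. On that event, their ratio differs from $Z_t(q)/Z$ by at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$.

The number $Z_t(q)/Z$ is the posterior mean of the query conditional on termination within $t$ steps. This condition has posterior probability at least $1-\varepsilon$, so $Z_t(q)/Z$ is within $\varepsilon$ of $[\![S]\!]q$. ∎

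**Proof of Theorem 4.** Both families have the same form. There are $J$ possible final states, one of which is secret. The last score is $\beta\in\{1,1/4\}$ at the secret state and zero elsewhere. Nothing else depends on the secret or on $\beta$.

Consider an algorithm that makes at most $E$ evaluations, and fix its random choices. Unless the secret is among the first $E$ states that it evaluates when all answers are zero, it gives the same output for both values of $\beta$. That output is wrong for at least one of them. On a uniformly random member of the family, the success probability is thus at most $1/2+E/(2J)$. Success requires $E\ge J/2$.

Write $(x_i,a_i,g_i)_{i\le d}$ for the dominant system, where $x_i$ is a value of the designated variables. Rescale so that $\max_ia_i=1$ and $a_ig_i(x_i)=1$.

(a) Let $R=\lfloor(n-1)/4\rfloor$, so that $R\ge d$ and $R\ge n/8$. The first step draws $i$ uniformly from $\{1,\dots,d\}$, sets the designated variables to $x_i$, and scores $a_i$. The second step draws $u$ uniformly from $\{1,\dots,R\}$. The secret is a pair $(i^*,u^*)$. Thus $J=dR$ and $Z:=Z_2(1)=\beta a_{i^*}/(dR)$.

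Use the guide 1 at step 0 and the guide $g=g_{i^*}+\delta$ at step 1. Choose $\delta>0$ small enough that $\sum_ja_jg(x_j)\le2a_{i^*}g(x_{i^*})$. At step 1 we have $Q1=\beta[i=i^*]/R$ and $Q_21=\beta^2[i=i^*]/R$. In the notation of the proof of Theorem 2,

$$
B_1^\theta(Q1,Q1)=Z^2(1+\theta d),\qquad B_1^\theta(g,\,Q_21/g)\le Z^2(2R+\theta dR).
$$

Take $\theta=1/(n-1)\le1/(4R)$. By (5), the second moment of the guided filter is at most

$$
Z^2(1+\theta d+2\theta R+\theta^2dR)<2Z^2 .
$$

Its relative variance is therefore at most 1. Finally, $J/2\ge dn/16$.

(b) Keep each index independently with probability $1/(2k)$. For a kept index $i$, Markov's inequality gives $\sum_{j\ne i,\ j\text{ kept}}a_jg_i(x_j)\le1/k$ with probability at least $1/2$. Since $d/(4k)\ge2^k$, some subsystem of size $2^k$ satisfies

$$
\sum_ja_j\,g_i(x_j)\le1+1/k\qquad\text{for all } i. \tag{7}
$$

Index this subsystem by $\{0,1\}^k$. A shorter nonempty word denotes the index obtained by padding it with zeros. Give the empty word the weight 1, and put $\lambda=\min_ia_i$.

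The program flips $k+c$ fair coins and records them in an auxiliary variable. After $s\le k$ flips with outcome $u$, it sets the designated variables to $x_u$ and scores $\lambda a_u/a_{u^-}\le1$. Here $u^-$ is $u$ without its last bit. Later steps leave the designated variables unchanged and, except for the last step, score 1. The secret is a word of length $k+c$, whose first $k$ bits we call $u^*$. Thus $J=2^{k+c}$ and

$$
Z_t(1)=\beta\,a_{u^*}\,(\lambda/2)^k\,2^{-c}.
$$

Define a certificate backwards, starting from $G_t=1$:

$$
G_s=\beta a_{u^*}g_{u^*}\quad(k\le s<t),\qquad
G_s=\sum_{|u|=s}a_u\,(QG_{s+1})(u)\,g_u\quad(1\le s<k).
$$

Here $(QG_{s+1})(u)$ is evaluated at the state reached by $u$. Let $G_0$ be the constant $QG_1(\omega_0)$. All these functions lie in $\mathcal H$. Since $a_ug_u(x_u)=1$, we have $QG_{s+1}\le G_s$ at every step.

For $1\le s\le k$, put $\mu_s=\sum_{|u|=s}a_uG_s(x_u)$. By (7), $\mu_k\le(1+1/k)\beta a_{u^*}$. For $s<k$, (7) gives

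$$
\mu_s\le\Big(1+\frac1k\Big)\sum_{|u|=s}a_u(QG_{s+1})(u)=\Big(1+\frac1k\Big)\frac\lambda2\,\mu_{s+1}.
$$

Hence $U=\lambda\mu_1/2\le(1+1/k)^k(\lambda/2)^k\beta a_{u^*}\le3\cdot2^cZ_t(1)$. ∎

**Proof of Theorem 5.** If $Z_t(f)=0$, the estimate is zero almost surely, so assume $Z_t(f)>0$. Put $h_s=Q^{t-s}f$. Sum over the remaining letters and use associativity of matrix multiplication. At each checkpoint, this expresses $h_s$ as a nonnegative combination of functions $x\mapsto F(u\cdot x)$, with coefficients summing to at most 1.

Except in the max-plus case, generate the template from the constant 1 and all functions $F(u\cdot x)$, each multiplied by the indicator of a checkpoint. Then $(h_s)$ is a certificate with $U=Z_t(f)$.

In the max-plus case, use $F(u\cdot x)+2^{-L}$ in place of $F(u\cdot x)$. Then $h_s+2^{-L}$ belongs to the template, and these functions form a certificate because $Q1\le1$. Any contributing word adds at least $2^{-L}$ to $Z_t(f)$, so $U\le2Z_t(f)$.

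We now construct covers. It suffices to find upper bounds on the sensitivities, with sum at most $D_0$, for the particles $(x_i,a_i)$ of positive weight at one checkpoint. Let $\gamma$ denote these particles. The constant generator is handled by a term $a_i/\gamma(1)$, and these terms sum to 1.

*Boolean case.* If $u\cdot x_i=1$, then $u$ and $x_i$ share a coordinate $e$. Every particle containing $e$ also satisfies $u\cdot x=1$. So $\sum_{e\in x_i}a_i/\gamma([e\in x])$ is a valid bound. These bounds sum to at most $m$.

*Max-plus case.* For each coordinate $e$, sort the particles by nonincreasing value of that coordinate. Let $A_{e,i}$ be the total weight up to and including particle $i$, and put $z=2^{-L}\gamma(1)$. If coordinate $e$ witnesses $u\cdot x_i\ge0$, it does so for all earlier particles too. Hence $\sum_ea_i/(A_{e,i}+z)$, together with the term $a_i/\gamma(1)$, is a valid bound. For each $e$,

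$$
\sum_i\frac{a_i}{A_{e,i}+z}\le\int_0^{\gamma(1)}\frac{dy}{y+z}=\ln(1+2^L)\le L+1 .
$$

*Field case.* Sort the nonzero vectors by nonincreasing weight. Greedily extract a maximal linearly independent set $\mathcal B_1$, then a set $\mathcal B_2$ from the remaining vectors, and so on. Suppose that $i\in\mathcal B_j$ and $u\cdot x_i\ne0$. In each earlier set, $x_i$ is spanned by vectors of weight at least $a_i$, and one of them must satisfy $u\cdot x\ne0$. Thus $\gamma([u\cdot x\ne0])\ge ja_i$, and $1/j$ is a valid bound. These bounds sum to at most $m\sum_{j\le M}1/j\le m(1+\ln M)$.

*Absolute values.* Apply Proposition 1(a) to the affine functions of $x$. This already includes the constant generator.

We have obtained $KD_0$-covers. Theorem 3(a) bounds the relative variance by $4bKD_0t/M\le\varepsilon^2/4$, and Chebyshev's inequality gives the accuracy claim.

Each cover is computable in time polynomial in the size of the cloud. To control bit lengths, round every positive $p_i$ down to a power of two. This gives $D$-covers with $D=2KD_0$, and requires only a constant factor more particles. Every nonzero weight is then a product of at most $t$ scores, at most $t+1$ factors $1/M$, and a nonnegative power of two. Condition (1) with $g=1$ gives $\gamma_{s+1}(1)\le D\gamma_s(1)$. All weights are therefore at most $D^t$ and have polynomial bit length. The stores result from at most $t$ matrix multiplications, so they also have polynomial bit length. ∎
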